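# THE LIKELIHOOD FOR THE COVARIANCE OF A GAUSSIAN PROCESS: WHICH BOUNDED MODELS NEED A SIEVE?

Claude

*Autonomous unpublished manuscript*

We observe $n$ replicates of a zero-mean Gaussian process whose law is equivalent to a known one with separable reproducing kernel space. The model is any set of covariances that is bounded in the relative Hilbert–Schmidt norm and bounded away from singularity. A geometric condition is shown to be necessary and sufficient for the likelihood to be a.s. bounded on the model. The same geometry decides whether maximum likelihood is consistent uniformly over the finite submodels, and for models convex in the inverse covariance it gives the exact order of the largest risk over those submodels. These results rest on matching upper and lower bounds for the supremum of an arbitrary second-order Gaussian chaos, with or without absolute values.

*AMS 2020 subject classifications.* Primary 62M09; secondary 60G15, 60G30.

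*Key words and phrases.* Consistency, Gaussian chaos, generic chaining, maximum likelihood estimation, sieve.

## 1. Introduction

Suppose that a Gaussian signal of unknown covariance is observed in Gaussian noise of known covariance, and that the resulting laws are equivalent. There is then a likelihood function, and one may try to maximize it. Beder (1988) showed that it is almost surely unbounded over the full parameter space whenever that space has infinite dimension. Following Grenander (1981), he maximized it over a sieve of $m$-dimensional subsets instead. He assumed that the candidate covariances are diagonal in one known basis, and found $m=o(n)$ to be the critical growth condition. He left open the removal of that assumption and the rate of convergence.

A more basic question lies behind these. *On which sets of covariances does maximum likelihood work?* The answer would say when a sieve is needed and which sets can serve as one. Dimension is not the criterion, since many infinite-dimensional sets give no trouble.

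For the mean of a Gaussian process the answer is known. The likelihood is governed by the supremum of a Gaussian process [Tsirelson (1982)], and the majorizing measure theorem describes that supremum geometrically [Talagrand (1987)]. For the covariance there are sufficient entropy conditions [Birgé and Massart (1993), Wong and Shen (1995)] and results on particular models [Zwiernik, Uhler and Richards (2017), Wang and Ghosh (2026)].

The obstacle to a full answer is that the log likelihood is a chaos of order two. The description of bounded chaoses is raised as an open problem in Talagrand (2021), Section 15.1. The known results include chaining upper bounds [see also Krahmer, Mendelson and Rauhut (2014)] and a Sudakov-type lower bound [Talagrand (1992)]. Matching bounds exist for symmetric diagonal families [Talagrand (1994)] and for the operator norm of a sample covariance [Koltchinskii and Lounici (2017)]. We know of none for general families.

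The likelihood adds a second difficulty, because only an *upper* bound on it matters. Unlike a Gaussian process, a chaos can be bounded above and unbounded below. The usual decoupling and symmetrization therefore change the problem.

We introduce a geometric quantity $\Gamma_n$ and prove that it gives the order of the one-sided supremum, for every set of quadratic forms and every $n$ (Theorem 2.1). For a model $\Theta$ that is bounded in the sense of (2.2), this has the following consequences.

1. The likelihood is a.s. bounded if $\Gamma_1(\Theta)<\infty$, and a.s. unbounded otherwise (Theorem 3.1).
2. If $\Theta$ is convex in the inverse covariance, a local version of $\Gamma_n$ bounds the risk of the sieve estimator. It gives the exact order of the largest risk over finite submodels (Theorem 4.1).
3. Without convexity, that largest risk tends to zero if and only if $\Gamma_n(\Theta)\to0$ (Theorem 5.1). A bounded likelihood does not imply consistency, even on a compact convex model (Example 5.1).

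Several ideas in the proof are borrowed. The splitting of a set into a chaining part and an absolutely summable part follows the pattern of Bednorz and Latała (2014). The use of conditionally Gaussian lower bounds, followed by a minimax argument, comes from Bednorz and Martynek (2022) and Talagrand (2021). Lemma 6.1 combines the convex-order comparison of van Handel (2025), the log-concave coupling of Hua, Song and Tudose (2026) and a duality argument of Dadush, Garg, Lovett and Nikolov (2019). The new steps are chaining modulo operators of low rank (Lemma 6.2) and the argument that replaces decoupling (Lemma 6.4).

**NOTATION AND DEFINITIONS.** Let $\mathscr H$ be a real separable Hilbert space and $\mathscr S$ the space of its symmetric Hilbert–Schmidt operators. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Distances in $\mathscr S$ refer to $\|\cdot\|_2$. The letters $L$ and $c$ denote positive universal constants, which may change from line to line, and $L_K,c_K$ depend only on $K$.

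Put $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. A sequence of subsets $V_k$ of a vector space is *admissible* if $V_0=\{0\}$ and $\operatorname{card}V_k\le N_k$. For a subset $V$ of a Hilbert space, let
$$\gamma(V)=\inf\ \sup_{v\in V}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,V_k),$$
the infimum being over admissible sequences. If $g$ is a standard Gaussian (isonormal) vector, the majorizing measure theorem states that
$$c\,\gamma(V)\le E\sup_{v\in V}|(v,g)|\le\Big(E\sup_{v\in V}(v,g)^2\Big)^{1/2}\le L\gamma(V).\tag{1.1}$$

Suprema of processes are taken over countable dense subsets. Our processes are continuous in probability, so the choice of subset matters only on a null set.

## 2. The model and its size

Let $\{X_t,\ t\in T\}$ be a zero-mean Gaussian process under $P$, with covariance $R_P$ and reproducing kernel space $\mathscr H$. We assume that $\mathscr H$ is separable, and require no structure on $T$. The inverse of the Loève map is an isonormal process $U$ on $\mathscr H$. We use the Gaussian dichotomy theorem [Neveu (1968); Beder (1988), Section 2] in the following coordinate-free form.

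(i) The zero-mean Gaussian laws equivalent to $P$ are indexed by those $B\in\mathscr S$ for which $I-B$ is positive and invertible. Under the law $Q_B$, the covariance operator of $U$ is $(I-B)^{-1}$.

(ii) If $B=\sum b_k\,e_k\otimes e_k$ with $\{e_k\}$ orthonormal, put
$$Z(B)=\sum b_k\big(U(e_k)^2-1\big),\qquad \psi(B)=-\sum\big(b_k+\ln(1-b_k)\big).$$
The map $Z$ is defined and linear on all of $\mathscr S$, and $EZ(B)^2=2\|B\|_2^2$. If $\bar Z_n$ is its average over $n$ replicates, the log likelihood is
$$\ell_n(B)=(n/2)\big(\bar Z_n(B)-\psi(B)\big).\tag{2.1}$$

(iii) The parameter space is the union, over $K\ge2$, of the convex sets
$$C_K=\{B\in\mathscr S:\ \|B\|_2\le K,\ I-B\ge I/K\}.\tag{2.2}$$
A model is called *bounded* if it lies in some $C_K$. By the resolvent identity, $\|B-B_0\|_2$ is equivalent on $C_K$ to the tensor norm of the difference of the covariances, which is the loss used by Beder.

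(iv) Let $B,B_0\in C_K$, and put $W=(I-B_0)^{-1/2}$ and $D=W(B-B_0)W$. Taking $Q_{B_0}$ as the reference measure gives
$$\ell_n(B)-\ell_n(B_0)=(n/2)\big(\bar Z_n^0(D)-\psi(D)\big),\tag{2.3}$$
where $\bar Z_n^0$ has under $Q_{B_0}$ the law that $\bar Z_n$ has under $P$. The spectra of $W$ and $I-D$ lie in a compact subinterval of $(0,\infty)$ determined by $K$. Hence
$$c_K\|B-B_0\|_2^2\le\psi(D)\le L_K\|B-B_0\|_2^2.\tag{2.4}$$
The Kullback–Leibler divergence $E_{B_0}\ln(dQ_{B_0}/dQ_B)$ equals $\psi(D)/2$.

The quantity to be understood is therefore
$$Y_n(\Theta)=\sup_{B\in\Theta\cup\{0\}}\bar Z_n(B),\qquad\Theta\subset\mathscr S.$$
There are two ways to bound it. The first uses cancellation. Write $|D|_p=p^{1/2}\|D\|_2+p\|D\|_\infty$ and
$$\beta_n(\Theta)=\inf\ \sup_{B\in\Theta}\sum_{k\ge0}\ \min_{D\in\Theta_k}|B-D|_{2^k/n},$$
the infimum being over admissible sequences $\{\Theta_k\}$ in $\mathscr S$. Bernstein's inequality gives $\|\bar Z_n(D)\|_{L^p}\le L|D|_{p/n}$ for $p\ge1$. Generic chaining [Talagrand (2021), Sections 4.5 and 15.1] then yields
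$$E\sup_{B\in\Theta}|\bar Z_n(B)|\le L\beta_n(\Theta).\tag{2.5}$$
The second way uses no cancellation. One bounds the trace, and bounds the quadratic form pointwise by the square of a seminorm. The next definition combines the two.

**DEFINITION 2.1.** Consider all ways of writing each $B\in\Theta$ as $B'+B''$ in $\mathscr S$ and of choosing a set $V\subset\mathscr H^n$ such that
$$\sum_{i=1}^n(B''x_i,x_i)\le\sup_{v\in V}(v,x)^2\quad\text{for all }B\in\Theta,\ x=(x_1,\dots,x_n)\in\mathscr H^n.\tag{2.6}$$
Then $\Gamma_n(\Theta)$ is the infimum, over these choices, of
$$\beta_n(\{B':B\in\Theta\})+\sup_{B\in\Theta}\|B''\|_1+\gamma(V)^2/n.$$

No probability enters this definition. Our main result says that there is no third way.

**THEOREM 2.1.** *There are universal constants $L$ and $\eta>0$ such that the following hold for every nonempty $\Theta\subset\mathscr S$, every $n\ge1$ and every $s>0$.*

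(a) $EY_n(\Theta)\le L\Gamma_n(\Theta)$.

(b) *If $P(Y_n(\Theta)>s)\le\eta$, then $\Gamma_n(\Theta)\le Ls$. In particular,*
$$c\,\Gamma_n(\Theta)\le EY_n(\Theta)\le L\Gamma_n(\Theta).\tag{2.7}$$

(c) *Both statements hold for $\sup_\Theta|\bar Z_n|$ in place of $Y_n(\Theta)$, if the left side of* (2.6) *is replaced by its absolute value.*

The proof is given in Section 6. We record here some elementary facts. The functional $\Gamma_n$ is monotone and positively homogeneous. For bounded symmetric $W$, the definition gives
$$\Gamma_n(W\Theta W)\le\|W\|_\infty^2\,\Gamma_n(\Theta).\tag{2.8}$$
The triangle inequality and Jensen's inequality give
$$EY_n(\Theta-B)\le EY_n(\Theta)+(2/n)^{1/2}\|B\|_2,\qquad EY_n(\Theta)\le EY_1(\Theta)\le nEY_n(\Theta).\tag{2.9}$$

## 3. Boundedness of the likelihood

We first settle the question left by Beder's unboundedness theorem.

**THEOREM 3.1.** *Let $\Theta\subset C_K$. Let $n\ge1$, and let the true law be any $Q_{B_0}$. If $\Gamma_1(\Theta)<\infty$, the likelihood is almost surely bounded on $\Theta$. If $\Gamma_1(\Theta)=\infty$, it is almost surely unbounded.*

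PROOF. The laws are equivalent and $\psi$ is bounded on $C_K$. So the question is whether $Y_n(\Theta)$ is finite under $P$. The first assertion follows from (2.7) and (2.9).

For the second, it is enough to show that $P(Y_n(\Theta)<\infty)>0$ implies $EY_n(\Theta)<\infty$ for every norm-bounded $\Theta$. We may take $n=1$, because $n\bar Z_n(B)$ is the chaos of $B\otimes I_n$ on $\mathscr H^n$.

Fix an orthonormal basis. Let $\Pi$ project on its first $m$ vectors, and split the isonormal vector accordingly into independent parts $x$ and $y$. Then
$$Z(B)=\big[(Bx,x)-\operatorname{tr}\Pi B\big]+2(Bx,y)+Z(\Pi^\perp B\Pi^\perp).$$
The bracket is bounded, uniformly on $\Theta$, when $x$ is bounded. Let $F(x,y)$ be the supremum over $\Theta$ of the sum of the other two terms. It is convex in $x$, and for fixed $x$ the variables $F(x,y)$ and $F(-x,y)$ have the same law.

Some event $\{Y_1(\Theta)\le M_0\}$ has positive probability. By Lévy's zero–one law, there are $m$, $M$ and a bounded set $G\subset\mathbb R^m$ of positive measure such that $P(F(x,y)>M)\le\eta/3$ for $x\in G$. The same bound holds on $-G$. By Steinhaus's theorem $(G-G)/2$ contains a ball about $0$, and by convexity $P(F(x,y)>M)\le2\eta/3$ on that ball.

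Choose $\varepsilon>0$ so that the random vector $\varepsilon x$ lies in the ball with probability at least $1-\eta/3$, and put $W=\varepsilon\Pi+\Pi^\perp$. Then $P(Y_1(W\Theta W)>s)\le\eta$ for some finite $s$. Theorem 2.1(b) gives $\Gamma_1(W\Theta W)<\infty$. Since $W$ is invertible, (2.8) and (2.7) complete the proof. □

In the examples, $\dim\mathscr H=\infty$.

**EXAMPLE 3.1.** Let $\Theta=\{B\le0:\|B\|_1\le\frac12\}$. Taking $B'=0$ and $V=\{0\}$ shows that $\Gamma_1(\Theta)\le\frac12$. Thus the likelihood is bounded on a set whose metric entropy is infinite. On $-\Theta$ it is unbounded, since $\sup_kU(e_k)^2=\infty$. The two sets are isometric in every norm, so no criterion based on such distances alone could replace $\Gamma_1$.

**EXAMPLE 3.2.** A signal whose covariance is dominated by a given one leads to $\Theta=\{B:0\le B\le B_1\}$. Let $b_k$ be the eigenvalues of $B_1$. If $\sum b_k<\infty$, take $B'=0$ and let $V$ be the image of the unit ball under $B_1^{1/2}$. This gives $\Gamma_1(\Theta)\le L\sum b_k$. Conversely, $Y_1(\Theta)\ge\sum b_k(U(e_k)^2-1)_+$. So the likelihood is bounded exactly when $B_1$ has finite trace.

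Chaining alone misses this. If $b_k=k^{-a}/2$, then $\Theta$ contains a translate of the $d\times d$ operator-norm ball of radius $d^{-a}/4$. By (1.1), $\gamma(\Theta)\ge cd^{3/2-a}$ for every $d$. Hence $\beta_1(\Theta)=\infty$ when $1<a<\frac32$.

## 4. The sieve estimator

A finite supremum need not be attained. By an *MLE over* $\Theta$ we therefore mean an estimator $\hat B$, with values in a countable dense subset of $\Theta$, such that $\ell_n(\hat B)\ge\sup_\Theta\ell_n-1$ whenever the supremum is finite.

For a finite set $F$, let $\hat B_F$ be the exact maximizer. We measure the reliability of maximum likelihood within $\Theta$ by
$$\mathscr R_n(\Theta)=\sup_{F\subset\Theta\text{ finite}}\ \max_{B_0\in F}\ E_{B_0}\|\hat B_F-B_0\|_2 .$$

Let $\Theta$ be convex, with diameter $\Delta>0$. Put $\Theta(B,r)=\{D\in\Theta-B:\|D\|_2\le r\}$, and define
$$\varphi_n(r)=\sup_{B\in\Theta}\Gamma_n(\Theta(B,r)),\qquad\rho_n(\Theta)=\sup\{0<r\le\Delta:\ \varphi_n(r)\ge r^2\}.$$
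By convexity $\varphi_n(r)/r$ is nonincreasing, so
$$\varphi_n(r)\ge r\rho_n\quad(r<\rho_n),\qquad\varphi_n(r)<r^2\quad(\rho_n<r\le\Delta).\tag{4.1}$$
Applying (2.7) to a segment gives $\varphi_n(r)\ge crn^{-1/2}$ for $r\le\Delta/2$. Hence $\rho_n\ge\min(\Delta/2,cn^{-1/2})$.

**THEOREM 4.1.** *Let $\Theta\subset C_K$ be convex, with more than one point, and let $n\ge1$.*

(a) *If $B_0\in C_K$ and $\hat B$ is an MLE over a nonempty subset $\Theta_0$ of $\Theta$, then*
$$E_{B_0}\|\hat B-B_0\|_2\le L_K\big(\rho_n(\Theta)+\operatorname{dist}(B_0,\Theta_0)\big).$$

(b) $c_K\,\rho_n(\Theta)\le\mathscr R_n(\Theta)\le L_K\,\rho_n(\Theta)$.

The lower bound uses the following lemma, which is needed again in Section 5.

**LEMMA 4.1.** *There is a constant $A_K$ with this property. Suppose that $B_0\in C_K$ and $\mathscr N\subset C_K$, that $r\le\|B-B_0\|_2\le3r$ on $\mathscr N$, and that $\Gamma_n(\mathscr N-B_0)>A_Kr^2$. Then $\mathscr R_n(\mathscr N\cup\{B_0\})\ge\eta r$.*

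PROOF. By (2.4), the term $\psi(D)$ in (2.3) is at most $s=L_Kr^2$ on $\mathscr N$. If $A_K$ is large enough, (2.8) and Theorem 2.1(b) show that $\sup_{\mathscr N}\bar Z_n^0(D)>s$ with probability greater than $\eta$. The same is then true of some finite subset of $\mathscr N$. On that event a member of the subset has larger likelihood than $B_0$. □

PROOF OF THEOREM 4.1. (a) The bound is trivial if $\rho_n\ge\Delta/2$. Otherwise put $r=2\rho_n$, so that $r\ge cn^{-1/2}$. Fix $B_*\in\Theta_0$, and let $Y$ be the supremum of $\bar Z_n^0$ over $W\Theta(B_*,r)W$. By (2.7), (2.8) and (4.1), $E_{B_0}Y\le L_Kr^2$. By convexity, for each $B\in\Theta$,
$$\bar Z_n^0(W(B-B_*)W)\le(1+\|B-B_*\|_2/r)\,Y\quad\text{a.s.}$$
In particular, the likelihood is bounded. Write $u=\|\hat B-B_0\|_2$ and $a=\|B_*-B_0\|_2$. Since $\ell_n(\hat B)\ge\ell_n(B_*)-1$, (2.3) and (2.4) give
$$c_Ku^2\le L_Ka^2+\big(1+(u+a)/r\big)Y+2/n.$$
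Thus $u\le L_K(a+r+Y/r)$. Take expectations and then the infimum over $B_*$.

(b) The upper bound follows from (a). For the lower bound, let $L_1$ be a large universal constant.

Suppose first that $\rho_n\le L_1n^{-1/2}$. Choose two points of $\Theta$ at distance $c_K\rho_n$, with $c_K$ so small that the divergence between their $n$-fold laws is at most $\frac12$. By Pinsker's inequality, every estimator has risk at least a fixed fraction of that distance at one of the two points.

Suppose next that $\rho_n>L_1n^{-1/2}$. Put $r=\varepsilon\rho_n$ with $\varepsilon\le\frac15$. By (4.1) there is $B_1\in\Theta$ with $\Gamma_n(\Theta(B_1,r))\ge r\rho_n/2$. By convexity there is $B_0\in\Theta$ at distance $2r$ from $B_1$. For $\mathscr N=B_1+\Theta(B_1,r)$, (2.7) and (2.9) give
$$\Gamma_n(\mathscr N-B_0)\ge cr\rho_n-Lrn^{-1/2}\ge cr^2/(2\varepsilon),$$
by the choice of $L_1$. Lemma 4.1 applies once $\varepsilon$ is small in terms of $K$. □

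**COROLLARY 4.1.** *Let $\Theta_1\subset\Theta_2\subset\cdots$ be convex subsets of $C_K$, each with more than one point. Then $\mathscr R_n(\Theta_n)\to0$ if and only if $\Gamma_n(\Theta_n)\to0$. In that case every MLE over $\Theta_n$ is consistent in mean at each point of the closure of $\bigcup\Theta_n$.*

PROOF. The diameters $\Delta_n$ lie between $\Delta_1$ and $2K$. By (2.7) and (2.9), $\Gamma_n(\Theta_n)\to0$ if and only if $\varphi_n(\Delta_n)\to0$. Now $\rho_n^2\le\varphi_n(\Delta_n)$, while $\varphi_n(\Delta_n)\le2\Delta_n\rho_n$ if $\rho_n<\Delta_n/2$. Apply Theorem 4.1. □

**REMARK 4.1.** Let $\Theta$ be the intersection of $C_K$ with any $m$-dimensional subspace of $\mathscr S$. It lies between the balls of radii $\frac12$ and $K$ in that subspace. The supremum of $\bar Z_n$ over the unit ball has second moment $2m/n$ and comparable fourth moment, so $\Gamma_n(\Theta)$ has order $(m/n)^{1/2}$. The criterion thus reduces to Beder's $m=o(n)$, whether or not the subspace is diagonal. All symmetric operators on the first $p$ basis vectors, with $p\to\infty$ and $p^2=o(n)$, give a sieve that is consistent throughout $C_K$.

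## 5. Consistency without a sieve

We now fix the model and drop convexity.

**THEOREM 5.1.** *For every nonempty $\Theta\subset C_K$, we have $\mathscr R_n(\Theta)\to0$ if and only if $\Gamma_n(\Theta)\to0$. In that case every MLE over a subset of $\Theta$ containing the true parameter is strongly consistent.*

PROOF. The variables $nY_n(\Theta)$ are subadditive in the sample, so $\alpha(\Theta)=\lim EY_n(\Theta)$ exists in $[0,\infty]$. If it is finite, then $EY_1(\Theta)<\infty$ by (2.9), and $Y_n(\Theta)\to\alpha(\Theta)$ a.s. by the subadditive ergodic theorem [Kingman (1968)]. It follows that
$$\alpha(\Theta\cup\Theta')=\max\{\alpha(\Theta),\alpha(\Theta')\}.\tag{5.1}$$
By (2.7), $\Gamma_n(\Theta)\to0$ if and only if $\alpha(\Theta)=0$.

Suppose that $\Gamma_n(\Theta)\to0$. By (2.3) and (2.4), an MLE satisfies
$$c_K\|\hat B-B_0\|_2^2\le\sup_{B\in\Theta}\bar Z_n^0(W(B-B_0)W)+2/n.$$
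The supremum has expectation at most $L_K(\Gamma_n(\Theta)+n^{-1/2})$, uniformly in $B_0$. This gives $\mathscr R_n(\Theta)\to0$. By the preceding paragraph the supremum also tends to zero almost surely.

Conversely, suppose that $\mathscr R_n(\Theta)\to0$. Divergences are bounded on $C_K$. If $\Theta$ had an infinite $\delta$-separated subset, Fano's inequality would give $\mathscr R_n(\Theta)\ge\delta/4$ for all $n$. So $\Theta$ has compact closure.

Assume that $\alpha(\Theta)>0$. By (5.1) and compactness, there is a point $B_*$ such that every ball about it meets $\Theta$ in a set $\mathscr N$ with $\alpha(\mathscr N)=\alpha(\Theta)$. A single point has $\alpha=0$. Hence there are $B_0\in\Theta$ for which $2r=\|B_0-B_*\|_2$ is positive and arbitrarily small. Use the ball of radius $r$. By (2.7) and (2.9),
$$\Gamma_n(\mathscr N-B_0)\ge c\min(\alpha(\Theta),1)\quad\text{for all large }n.$$
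If $r$ is small, Lemma 4.1 gives $\mathscr R_n(\Theta)\ge\eta r$ for all large $n$, a contradiction. □

For a Gaussian mean, the analogue of $Y_n$ has the law of $n^{-1/2}Y_1$. On a bounded set of means, a bounded likelihood therefore implies consistency. This fails for covariances.

**EXAMPLE 5.1.** Let the unit vector $e$ and the subspaces $E_j$, with $\dim E_j=j$, be mutually orthogonal. Let $\mathscr K$ be the closed convex hull of all $D\in\mathscr S$ that are supported on some $E_j$ and satisfy $\|D\|_\infty\le1/j$. Such a $D$ has $\|D\|_2\le j^{-1/2}$, so
$$\Theta=\{\theta(e\otimes e+D):\ 0\le\theta\le\tfrac14,\ D\in\mathscr K\}$$
is a compact convex subset of $C_2$. Let the true parameter be $0$.

If $S_{nj}$ is the sample covariance on $E_j$, then
$$Y_n(\mathscr K)=\sup_j\|S_{nj}-I\|_1/j\le1+\sup_j\operatorname{tr}S_{nj}/j .$$
Since $n\operatorname{tr}S_{nj}$ is $\chi^2(nj)$, the Borel–Cantelli lemma shows that the right side is a.s. finite and tends to $2$. In particular, the likelihood is bounded.

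On the other hand, $S_{nj}$ has rank at most $n$. So for fixed $n$ we have $\|S_{nj}-I\|_1/j\to2$ as $j\to\infty$, while the maximizing operators tend to $0$. Thus the supremum of $(2/n)\ell_n$ over $D$ converges, uniformly in $\theta$, to $3\theta+\ln(1-\theta)$. This function is strictly increasing on $[0,\frac14]$. Every MLE therefore has $\hat\theta\to\frac14$ almost surely, although the true value is $0$.

## 6. Proof of Theorem 2.1

Until the last step we work in $\mathbb R^d$ with $n=1$. We write $Z_x(B)=(Bx,x)-\operatorname{tr}B$, and $g$ is standard Gaussian. The first lemma turns a bound holding with high probability into one holding everywhere on a convex set. It is proved in the Appendix.

**LEMMA 6.1.** *Consider a finite family of polynomials $p(x)=a+(v,x)+(Dx,x)$, with $D$ symmetric and $\|D\|_1\le s$. If $P(\max_pp(g)>s)\le\frac18$, there is a norm $q$ on $\mathbb R^d$ with $Eq(g)\le L$ such that every $p$ is at most $11s$ on $\{q\le1\}$.*

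Let $\sigma_1(D)\ge\sigma_2(D)\ge\cdots$ be the singular values of a matrix $D$, followed by zeros. Put
$$\delta_m(D)=\Big(\sum_{j>m}\sigma_j(D)^2\Big)^{1/2}.$$
This is the distance from $D$ to the matrices of rank at most $m$. Consequently,
$$\delta_{m+m'}(D+D')\le\delta_m(D)+\delta_{m'}(D'),\qquad\sigma_{2m}(D)\le m^{-1/2}\delta_m(D).\tag{6.1}$$

For a finite set $\Theta$ of symmetric matrices containing $0$, let $\varrho=\max_\Theta\|B\|_2$ and
$$\Lambda=\varrho+\min\ \max_{B\in\Theta}\sum_{k\ge0}2^{k/2}\delta_{2^k}(B-\pi_kB).$$
The minimum is over maps $\pi_k:\Theta\to\Theta$ with at most $N_k$ values and $\pi_0=0$. We may take $\pi_k$ to be the identity for large $k$, so $\Lambda$ is finite.

**LEMMA 6.2.** *Each $B\in\Theta$ can be written as $B'+B''$ so that $\beta_1(\{B'\})\le L\Lambda$ and $\|B''\|_1\le L\Lambda$.*

PROOF. Take optimal maps $\pi_k$. Fix $B$, and put $\varepsilon_k=\delta_{2^k}(B-\pi_kB)$. For $k\ge1$ let $D_k=\pi_kB-\pi_{k-1}B$ and $t_k=\sigma_{2^{k+2}}(D_k)$. Obtain $D_k'$ from $D_k$ by moving each eigenvalue to the nearest point of $[-t_k,t_k]$. By (6.1), $\delta_{2^{k+1}}(D_k)\le\varepsilon_k+\varepsilon_{k-1}$, and so
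$$\|D_k'\|_\infty\le t_k\le2^{-(k+1)/2}(\varepsilon_k+\varepsilon_{k-1}),\qquad\|D_k'\|_2\le\sqrt2\,(\varepsilon_k+\varepsilon_{k-1}).$$
Hence $\sum_k|D_k'|_{2^k}\le L\Lambda$. Also $D_k-D_k'$ has rank less than $2^{k+2}$.

Define $B'=\sum_kD_k'$. The partial sum $\sum_{j<k}D_j'$ is determined by $\pi_1B,\dots,\pi_{k-1}B$, so it takes at most $N_k$ values. These partial sums form an admissible sequence, and
$$\sum_k\Big|\sum_{j\ge k}D_j'\Big|_{2^k}\le L\sum_j|D_j'|_{2^j}\le L\Lambda.$$
This is the first bound.

For the second, observe that for *every* $k\ge0$,
$$B''=(B-\pi_kB)+\sum_{j\le k}(D_j-D_j')-\sum_{j>k}D_j'.$$
The middle term has rank less than $2^{k+3}$. By (6.1) and Weyl's inequality,
$$\sigma_{2^{k+4}}(B'')\le2^{-k/2}\varepsilon_k+\sum_{j>k}t_j.$$
Since $\|B''\|_\infty\le\varrho+\|B'\|_\infty\le L\Lambda$, we obtain
$$\|B''\|_1\le16\|B''\|_\infty+\sum_k2^{k+4}\sigma_{2^{k+4}}(B'')\le L\Lambda.\qquad\square$$

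**LEMMA 6.3.** *For every matrix $D$ and every $m\ge1$, $P(|Dg|<\delta_m(D)/5)\le e^{-m/2}$.*

PROOF. Assume that $\delta_m(D)>0$, and put $\lambda=m/\delta_m(D)^2$. Then $\sum_j\min(\lambda\sigma_j^2,1)\ge m$. Indeed, the first $m$ terms suffice if $\lambda\sigma_m^2\ge1$, and the remaining terms suffice otherwise. Since $\ln(1+2u)\ge\min(u,1)\ln3$,
$$Ee^{-\lambda|Dg|^2}=\prod_j(1+2\lambda\sigma_j^2)^{-1/2}\le3^{-m/2}.$$
Markov's inequality gives the bound $e^{m/25}3^{-m/2}\le e^{-m/2}$. □

The next lemma is the main step. Its proof uses the splitting of Lemma 6.2 to bound $\Lambda$ by a small multiple of itself.

**LEMMA 6.4.** *There is a universal $\eta_1\in(0,\frac1{32}]$ such that $P(\max_\Theta Z_g(B)>s)\le\eta_1$ implies $\Lambda\le Ls$.*

PROOF. The variable $Z_g(B)$ is centered, and its fourth moment is at most 15 times its squared variance. The Paley–Zygmund inequality, applied to its positive part, gives $P(Z_g(B)\ge c\|B\|_2)\ge c$. So $\varrho\le Ls$ if $\eta_1$ is small enough.

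Fix the splitting of Lemma 6.2. Let $0<\kappa\le\frac12$ be a number to be chosen at the end; no constant below depends on it. Put
$$\kappa'=(1-\kappa^2)^{1/2},\qquad J_B=\kappa^2|B''|,\qquad\tau_k=\exp(-5\cdot2^k).$$
Let $E_k(B)$ be spanned by eigenvectors of $J_B$ for its $\min(2^k,d)$ largest eigenvalues. Let $\Pi_k(B,C)$ project on the orthogonal complement of $E_k(B)+E_k(C)$. In Steps 1–4, $\mu$ is an arbitrary probability on $\Theta$.

*Step 1: choice of a vector $y$.* Write $g=\kappa x+\kappa'y$, with $x$ and $y$ independent and standard Gaussian. Define the exceptional sets
$$\mathscr E_k(B)=\{C\in\Theta:\ |\Pi_k(B,C)(B-C)y|<\delta_{22\cdot2^k}(B-C)/5\}.$$
The projection does not depend on $y$, and it changes $B-C$ by a matrix of rank at most $2^{k+1}$. Lemma 6.3 with $m=20\cdot2^k$ therefore gives $E\mu(\mathscr E_k(B))\le\tau_k^2$.

Let $\Theta_y$ consist of those $B$ for which $Z_y(B)\ge-15\varrho$ and $\mu(\mathscr E_k(B))<\tau_k$ for all $k$. By the inequalities of Chebyshev and Markov,
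$$P(B\notin\Theta_y)\le2/225+\sum\tau_k<0.02.$$
So $\mu(\Theta_y)\ge\frac34$ with probability at least $0.92$. Also
$$P\big(\max_\Theta Z_g(B)>s\mid y\big)\le\tfrac1{16}$$
with probability at least $1-16\eta_1\ge\frac12$. Fix a $y$ with both properties.

*Step 2: reduction to a Gaussian process.* Put $v_B=2\kappa\kappa'By$. Expanding $Z_g(B)$ gives
$$(v_B,x)+\kappa^2(B''x,x)=Z_g(B)-\kappa'^2Z_y(B)-\kappa^2Z_x(B')+\kappa^2\operatorname{tr}B''.\tag{6.2}$$
By (2.5), $\max_\Theta|Z_x(B')|\le L\Lambda$ with probability at least $\frac{15}{16}$. So there is a number
$$s_1=L(s+\kappa^2\Lambda)$$
such that $\operatorname{tr}J_B\le s_1$ and the maximum of (6.2) over $\Theta_y$ exceeds $s_1$ with probability at most $\frac18$. Since $\kappa^2B''\ge-J_B$, Lemma 6.1 provides a norm $q$ with $Eq(g)\le L$ and
$$(v_B,z)-(J_Bz,z)\le11s_1\qquad(q(z)\le1,\ B\in\Theta_y).$$

Let $z_B$ maximize the left side over $\{q\le1\}$. Put $h_B=2J_Bz_B$ and $w_B=v_B-h_B$. The first-order condition says that $z_B$ also maximizes $(w_B,z)$ on that set. The maximum value of the original function is $(w_B,z_B)+(J_Bz_B,z_B)$, and both terms are nonnegative. Hence
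$$|(w_B,z)|\le11s_1q(z)\ \text{ for all }z,\qquad(J_Bz_B,z_B)\le11s_1.\tag{6.3}$$
By (1.1), there are maps $\omega_k$ on $\Theta_y$, with at most $N_k$ values, such that
$$\sum_k2^{k/2}|w_B-\omega_k(B)|\le Ls_1\qquad(B\in\Theta_y).\tag{6.4}$$

*Step 3: the correction $h_B$.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $J_B$, followed by zeros, and let $\xi_j$ be the corresponding coordinates of $z_B$. Put $a_i^2=\sum_{2^i<j\le2^{i+1}}\lambda_j\xi_j^2$. Then
$$\operatorname{dist}(h_B,E_k(B))\le2\sum_{i\ge k}\lambda_{2^i}^{1/2}a_i .$$
We have $\sum_i2^i\lambda_{2^i}\le2s_1$, and $\sum_ia_i^2\le11s_1$ by (6.3). The Cauchy–Schwarz inequality gives
$$\sum_k2^{k/2}\operatorname{dist}(h_B,E_k(B))\le L\sum_i(2^i\lambda_{2^i})^{1/2}a_i\le Ls_1.$$
Put $r_k(B)=|w_B-\omega_k(B)|+\operatorname{dist}(h_B,E_k(B))$. Together with (6.4), this shows that
$$\sum_k2^{k/2}r_k(B)\le Ls_1\qquad(B\in\Theta_y).\tag{6.5}$$

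*Step 4: most points have many neighbors.* For $B\in\Theta_y$ let
$$G_k(B)=\{C\in\Theta_y:\ \omega_k(C)=\omega_k(B),\ r_k(C)\le r_k(B)\}.$$
If $C\in G_k(B)$, then $|\Pi_k(B,C)(v_B-v_C)|\le2r_k(B)$. If in addition $C\notin\mathscr E_k(B)$, it follows that
$$\delta_{22\cdot2^k}(B-C)\le10r_k(B)/\kappa.\tag{6.6}$$

Within one level set of $\omega_k$, the points $B$ with $\mu(G_k(B))\le2\tau_k$ have total mass at most $2\tau_k$. Indeed, they all belong to $G_k$ of the one among them with largest $r_k$. Since $\sum2N_k\tau_k<\frac14$, the points of $\Theta_y$ with $\mu(G_k(B))>2\tau_k$ for all $k$ have mass at least $\frac12$. For each such point and each $k$, (6.6) holds on a set of mass at least $\tau_k$.

Let $\varepsilon_k(B,\mu)$ be the least $\varepsilon$ with $\mu\{C:\delta_{22\cdot2^k}(B-C)\le\varepsilon\}\ge\tau_k$. By (6.5), there is a number $M=L(s/\kappa+\kappa\Lambda)$, independent of $\mu$, such that the set
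$$\Theta_\mu=\Big\{B:\sum_k2^{k/2}\varepsilon_k(B,\mu)\le M\Big\}$$
has $\mu(\Theta_\mu)\ge\frac12$.

*Step 5: construction of the maps $\pi_k$.* The last conclusion holds for every $\mu$, and $\Theta$ has finitely many subsets. By the minimax theorem there are probabilities $\mu_i$ and weights $\theta_i$, finite in number and summing to 1, such that
$$\sum_{i:\,B\in\Theta_{\mu_i}}\theta_i\ge\tfrac12\quad\text{for every }B\in\Theta.$$
Put
$$\bar\mu=\sum_i\theta_i\mu_i,\qquad\varepsilon_k(B)=4\sum_{i:\,B\in\Theta_{\mu_i}}\theta_i\,\varepsilon_k(B,\mu_i).$$
Then $\sum_k2^{k/2}\varepsilon_k(B)\le4M$. By Markov's inequality, the indices with $\varepsilon_k(B,\mu_i)\le\varepsilon_k(B)$ have weight at least $\frac14$. So the set
$$\mathscr U_k(B)=\{C:\delta_{22\cdot2^k}(B-C)\le\varepsilon_k(B)\}$$
has $\bar\mu$-mass at least $\tau_k/4$.

Go through $\Theta$ in increasing order of $\varepsilon_k$. Select a point whenever its set $\mathscr U_k$ is disjoint from those of the points already selected. At most $4/\tau_k\le N_{k+6}$ points are selected. By (6.1), each $B$ has a selected point, which we call $\pi_{k+6}B$, such that
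$$\delta_{2^{k+6}}(B-\pi_{k+6}B)\le\delta_{44\cdot2^k}(B-\pi_{k+6}B)\le2\varepsilon_k(B).$$
Set $\pi_k=0$ for $k<6$. Then
$$\Lambda\le L(\varrho+M)\le Ls/\kappa+L\kappa\Lambda.$$
Since $\Lambda$ is finite, a small universal $\kappa$ gives $\Lambda\le Ls$. □

PROOF OF THEOREM 2.1. *The upper bound.* Take any choice in Definition 2.1 for which the sum is finite. The operators $B'$ are handled by (2.5). Let $\Pi_m\uparrow I$ be finite-rank projections, and apply (2.6) to the projections of the $n$ replicates. By (1.1), for finite $F\subset\Theta$,
$$E\max_{B\in F}\bar Z_n(\Pi_mB''\Pi_m)_+\le L\gamma(V)^2/n+\sup_\Theta\|B''\|_1.$$
Let $m\to\infty$ and then let $F$ increase. This proves (a), and the same argument gives the upper bound in (c).

*The lower bound for a finite set in $\mathbb R^d$.* Adjoin $0$ to $\Theta$, and suppose that $P(Y_1(\Theta)>s)\le\eta_1$. Lemmas 6.2 and 6.4 give a splitting with $\beta_1(\{B'\})\le Ls$ and $\|B''\|_1\le Ls$. Now
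$$(B''g,g)=Z_g(B)-Z_g(B')+\operatorname{tr}B''.$$
By (2.5), the maximum of this over $\Theta$ is at most $Ls$ with probability at least $\frac78$. Lemma 6.1 and homogeneity yield $(B''x,x)\le Ls\,q(x)^2$ for all $x$. Let $V$ be $(Ls)^{1/2}$ times the dual unit ball of $q$. Then (2.6) holds, and $\gamma(V)^2\le Ls$ by (1.1). Under the hypothesis of (c), we apply Lemma 6.1 to the forms $\pm(B''x,x)$ instead.

For general $n$, apply this result to the operators $B\otimes I_n$, with $ns$ in place of $s$. The proof of Lemma 6.2 uses only sums, differences and functions of operators. So the splitting and the admissible sequence again consist of operators of the form $D\otimes I_n$. Finally, $|D\otimes I_n|_p=n|D|_{p/n}$ and $\|D\otimes I_n\|_1=n\|D\|_1$. Hence $\Gamma_n(\Theta)\le Ls$.

*The general case.* Take $\eta=\eta_1/2$. For finite $F\subset\Theta$ and all large $m$, convergence in $L^2$ gives $P(Y_n(\Pi_mF\Pi_m)>2s)\le\eta_1$. For each such pair $(F,m)$ we obtain a splitting, an admissible sequence and a seminorm $q_{F,m}(x)=\sup_V|(v,x)|$, with bounds independent of the pair. Replace by $0$ any point of the admissible sequence that is not used. Then all the operators involved are uniformly bounded in $\mathscr S$, and the seminorms are uniformly Lipschitz.

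Pass to the limit along an ultrafilter on the pairs along which $F\uparrow\Theta$ and $m\to\infty$. Take weak limits of $B'$, of $B''$ and of the $N_k$ labeled points at each level $k$. The label of the point nearest to $B'$ is constant on a set of the ultrafilter. All three operator norms are weakly lower semicontinuous, so the bounds on $\beta_n(\{B'\})$ and $\|B''\|_1$ persist.

The seminorms converge pointwise, and uniformly on compact sets, to a seminorm $q$ with $\sum_i(B''x_i,x_i)\le q(x)^2$. In case (c) this holds with absolute values. Let $g$ now be isonormal on $\mathscr H^n$. For a finite-rank projection $\Pi$, Jensen's inequality gives $Eq_{F,m}(\Pi g)\le L(ns)^{1/2}$, and this bound passes to $q$. Put
$$V=\{v:\ |(v,x)|\le q(x)\text{ for all }x\}.$$
By the Hahn–Banach theorem (2.6) holds, and by (1.1), $\gamma(V)^2\le Lns$. This proves (b) and (c). The lower bound in (2.7) follows from Markov's inequality. □

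## 7. Conclusion

On a bounded model, the likelihood for the covariance stays bounded for only two reasons: cancellation of the kind measured by chaining, and domination of trace-class forms by the square of a seminorm. The functional that combines the two also gives the general form of the growth condition on a convex sieve. No common eigenbasis is needed.

The results have limits. The equivalence class of the law is assumed known, and the statistical constants depend on $K$. The lower bounds in Sections 4 and 5 concern the least favorable finite submodel, so the MLE over one particular set may do better. Finally, we have not characterized unbounded models. On those, the answer to the question of Section 3 can depend on $n$, as it does for an unrestricted covariance matrix.

## APPENDIX

We prove Lemma 6.1. Three published results are used.

(F1) If a random vector $\xi$ satisfies $Ee^{(\theta,\xi)}\le e^{4|\theta|^2}$ for all $\theta$, then $E\max_V(v,\xi)\le LE\max_V(v,g)$ for every finite $V$ [Talagrand (1987); Talagrand (2021), Section 2.10].

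(F2) A probability whose density relative to the standard Gaussian law is log-concave has covariance at most $I$ [Brascamp and Lieb (1976)].

(F3) A log-concave law gives mass at least $1/e$ to each closed half-space containing its mean [Grünbaum's inequality; see Lovász and Vempala (2007), Section 5].

The following lemma is not new. It combines the theorem of van Handel (2025), whose tensorization argument comes from Liu (2025), with the coupling of Hua, Song and Tudose (2026). We include its short proof.

**LEMMA A.1.** *There is a universal $c_0>0$ with this property. Let $\xi$ be centered, take finitely many values $y_j$ with probabilities $p_j>0$, and satisfy the hypothesis of* (F1). *Then $\xi$ and $g$ can be coupled so that the law of $g$ given $\xi$ is log-concave, with mean $c_0\xi$ and covariance at most $I$.*

PROOF. For numbers $a_j$ and vectors $v_j$, put $f(x)=\max_j(a_j+(v_j,x))$. Take $M$ independent copies $\xi_i$ of $\xi$ and $g_i$ of $g$. Let $\mathscr J$ be the set of sequences $(j_1,\dots,j_M)$ whose frequencies are within $M^{-1/3}$ of the $p_j$. By the law of large numbers,
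$$E\max_{\mathscr J}\sum_i(v_{j_i},\xi_i)\ge M\sum_jp_j(v_j,y_j)-o(M).$$
By the definition of $f$,
$$E\max_{\mathscr J}\sum_i(v_{j_i},g_i)\le MEf(g)-M\sum_jp_ja_j+o(M).$$
The vector $(\xi_1,\dots,\xi_M)$ satisfies the hypothesis of (F1). Letting $M\to\infty$, we obtain a universal $c_0$ with
$$\sum_jp_j\big(a_j+2c_0(v_j,y_j)\big)\le Ef(g).\tag{A.1}$$

Now consider the smooth function
$$\Phi(a,v)=E\ln\sum_jp_je^{a_j+(v_j,g)}-\sum_jp_j\big(a_j+c_0(v_j,y_j)\big).$$
It is unchanged when the same pair is added to every $(a_j,v_j)$. So we may restrict it to the subspace where $\sum p_ja_j=0$ and $\sum p_jv_j=0$. There (A.1) gives
$$\Phi\ge\tfrac12Ef(g)+\ln\min_jp_j.$$
On this subspace $Ef(g)$ is continuous, positively homogeneous and positive away from the origin. Hence $\Phi$ attains its minimum.

At a minimizer, put $w_j(x)=p_je^{a_j+(v_j,x)}/\sum_lp_le^{a_l+(v_l,x)}$. The vanishing of the derivatives says that $Ew_j(g)=p_j$ and $E\,g\,w_j(g)=c_0p_jy_j$. Define the coupling by $P(\xi=y_j\mid g)=w_j(g)$. Each $w_j$ is log-concave, so (F2) completes the proof. □

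PROOF OF LEMMA 6.1. Let $f$ be the maximum of the given polynomials, and put $F=\{x:f(c_0x)>11s\}$. If $F$ is empty, take $q(x)=|x|/\sqrt d$. Otherwise consider, for $x\in F$, the functions
$$\phi_x(\theta)=e^{-|\theta|^2/2}\cosh(\theta,x),$$
which are continuous and vanish at infinity. We claim that no finite convex combination of them has supremum less than 3.

Suppose that one does. It defines a random point of $F$. Multiplying this point by an independent random sign gives a symmetric, finitely supported $\xi$ with
$$P(\xi\in F)\ge\tfrac12,\qquad Ee^{(\theta,\xi)}\le3e^{|\theta|^2/2}.$$
The hypothesis of (F1) follows at once for $|\theta|\ge1$. For $|\theta|\le1$ it follows from the inequality $\cosh(ru)-1\le r^2(\cosh u-1)$, $0\le r\le1$, since $3\sqrt e-1<4$.

Couple $\xi$ and $g$ by Lemma A.1, and condition on a value of $\xi$ in $F$. Choose a polynomial $p$ with $p(c_0\xi)>11s$, and put $\zeta=g-c_0\xi$. Then
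$$p(g)=p(c_0\xi)+(\nabla p(c_0\xi),\zeta)+(D\zeta,\zeta).$$
By (F3), the linear term is nonnegative with conditional probability at least $1/e$. The conditional mean of $|(D\zeta,\zeta)|$ is at most $\|D\|_1\le s$, so this term exceeds $10s$ with probability at most $\frac1{10}$. Hence
$$P(f(g)>s)\ge\tfrac12\big(e^{-1}-\tfrac1{10}\big)>\tfrac18,$$
contrary to hypothesis. This proves the claim.

By the Hahn–Banach theorem in $C_0(\mathbb R^d)$, a nonzero finite measure $\nu$ separates the convex hull of these functions from the open convex set $\{h:\sup h<3\}$. That set contains every nonpositive function, so $\nu$ is positive and may be normalized to be a probability. Thus $\int\phi_x\,d\nu\ge3$ for all $x\in F$.

The set $A=\{x:\int\phi_x\,d\nu\le2\}$ is therefore closed, convex, symmetric and disjoint from $F$. Since $E\phi_g(\theta)=1$, its Gaussian measure is at least $\frac12$. It contains the ball of radius $\frac12$, for otherwise it would lie in a slab of smaller measure. So its gauge $q_A$ is 2-Lipschitz and $q_A(g)$ has a median at most 1. Gaussian concentration gives $Eq_A(g)\le L$. The norm $q(x)=q_A(x)/c_0+|x|/\sqrt d$ has the required properties. □
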